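# The Complexity of Finding Small Safe Policies and Short Unsafety Proofs in Fully Observable Non-deterministic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety testing of learned action policies relies on deciding whether a state is safe. Forward algorithms for this problem have a best-case runtime proportional to the size of the smallest safe policy, which they attain if they try actions in the right order. We determine how close a polynomial-time method can get to this best case. We consider explicitly given tasks with $n$ states, at most two actions per state, and at most two outcomes per action. There, safe policies of size $O(\log n)$ can be found by enumeration. We show that this is the limit, unless $k$-Clique has a randomised fixed-parameter algorithm: for every $\varepsilon>0$, even if a safe policy of size $\omega(\log n)$ is promised, one with fewer than $n^{1-\varepsilon}$ states cannot be found in polynomial time. Thus the known approximation guarantee, which is exponential in the optimum, is the best possible. Under the same assumption, the threshold for proofs of unsafety is $\log^2 n$ up to a factor $\log\log n$, with the upper bound given by a new algorithm. A second, deterministic reduction gives a weaker exponential lower bound for safe policies, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.

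## Introduction

Learned action policies can be tested by searching for faults, i.e., decisions that may lead from a safe state to an unsafe one (Jain et al. 2025). This requires deciding the safety of many states of a fully observable non-deterministic (FOND) task. Schmalz and Jain (2026), henceforth SJ, analyse algorithms for this problem. Their forward algorithm iPI has a best-case runtime of $\Theta(|\pi_{\text{min-safe}}|)$, the size of a smallest safe policy, and attains it when its **action order** guesses that policy. The worst case is well understood, since forward search can be made linear in the number of transitions (Liu and Smolka 1998). But state spaces are too large to traverse, so it is the best case that makes these algorithms usable. Can any method, e.g., a learned action order, guarantee to come near it?

In this paper, we answer this question in the setting most favourable to the method: it receives all $n$ states explicitly and may spend time polynomial in $n$. Suppose there are at most two actions per state and two outcomes per action. A safe policy of size $O(\log n)$ can then be found by enumeration. We show that *just beyond this size, it is hard to do much better than the whole state space*. Unless $k$-Clique has a randomised fixed-parameter algorithm, one cannot distinguish tasks with a safe policy of size, say, $\log n\cdot\log\log\log n$ from tasks where all safe policies have at least $n^{1-\varepsilon}$ states. The proof uses a cyclic task in which a policy must recite a clique forever. If no clique exists, the policy contradicts itself in every round, and these contradictions multiply the number of states it reaches. Proofs of unsafety cannot use cycles, and we show that this moves their threshold to about $\log^2 n$.

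The closest earlier work is by Ehlers (2011). He shows that smallest winning strategies in safety games are NP-hard to approximate within any constant factor. He also shows that, for fixed action sets, they can be approximated within any exponential function of the optimum. Under our assumption, we close this gap at its exponential end. Ehlers and Moldovan (2012) study practical methods for the problem.

For proof length in Horn resolution, Alekhnovich et al. (2001) prove hardness within a factor $2^{\log^{1-o(1)}n}$. They go through the problem of satisfying a monotone circuit with few true inputs. For that problem there are also polynomial factors under an average-case conjecture (Charikar, Naamad, and Wirth 2016) and parameterised lower bounds (Marx 2013; Guruswami et al. 2026). These circuit results count only inputs, whereas a policy pays for every state it passes through, so they do not yield policies of polylogarithmic size. Atserias and Müller (2020) obtain an exponential gap for resolution, but there the search space is itself exponential in the input. Randomised parameterised assumptions were used for proof search by Alekhnovich and Razborov (2008).

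Our contributions are: a sharp threshold for small safe policies, and a nearly sharp one with a new algorithm for unsafety proofs, both conditional on the hardness of $k$-Clique; the resulting limit on action orders; and a weaker exponential lower bound for safe policies that assumes $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ instead.

## Background

We use SJ's **state-avoiding tasks** $\Theta=\langle S,A,\mathcal T,s_I,S_f\rangle$, where

- $S$ is a set of $n$ states, with initial state $s_I$ and fail states $S_f$,
- $A(s)\neq\emptyset$ contains the actions applicable in $s$,
- $\mathcal T(s,a)\neq\emptyset$ contains the possible outcomes of applying $a$ in $s$.

Tasks are given by listing their states and transitions. We write $d=\max_s|A(s)|$ and $b=\max_{s,a}|\mathcal T(s,a)|$, and call a task **binary** if $d,b\le2$. Binary tasks are safety games with two moves per player. Logarithms have base 2, and $[M]=\{1,\dots,M\}$.

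A **policy** $\pi$ assigns applicable actions to states. Its **envelope** is the set of states reachable from $s_I$ under $\pi$, and $|\pi|$ is the size of the envelope. The policy is **safe** if it is defined on its envelope and the envelope avoids $S_f$. We write $\mathit{pol}=|\pi_{\text{min-safe}}|$ for the smallest size of a safe policy, with $\mathit{pol}=\infty$ if $s_I$ is unsafe. Memory does not reduce this number, because the states visited by a safe strategy with memory include the envelope of a safe policy.

An **unsafety proof** for $s$ is a sequence of distinct states ending in $s$. Each entry is either a fail state, or each of its actions has an outcome earlier in the sequence. Such a proof exists iff $s$ is unsafe. SJ's algorithm Prop-$\mathcal U$ computes all unsafe states in linear time by applying exactly this rule. We write $\mathit{prf}$ for the length of a shortest unsafety proof for $s_I$, with $\mathit{prf}=\infty$ if there is none.

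Our main results use the standard assumption that W[1] is not contained in randomised FPT.

**Assumption 1.** *No bounded-error randomised algorithm decides whether a graph $G$ has a clique of size $k$ in time $F(k)\,|G|^{O(1)}$, for any computable $F$.*

A **growth function** is a computable, non-decreasing, unbounded function $g:\mathbb N\to\mathbb N_{\ge1}$. It may grow arbitrarily slowly. In our lower bounds, $\omega(f)$ stands for $g\cdot f$ and $o(f)$ stands for $f/g$, for an arbitrary growth function $g$ and sufficiently large arguments.

## Algorithms

We first show what polynomial time can achieve on binary tasks. The next section shows that little more is possible. Table 1 summarises both sides.

| | Safe policies | Unsafety proofs |
|---|---|---|
| Size $n^{\varepsilon}$ is achievable if the optimum is at most | $O(\log n)$ | $O(\log^2 n/\log\log n)$ |
| Size below $n^{1-\varepsilon}$ is not, if it is only promised to be at most | $\omega(\log n)$ | $\omega(\log^2 n)$ |
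| Achievable guarantee | $O(c^{\mathit{pol}})$ for each $c>1$ | $2^{2\sqrt{\mathit{prf}\log \mathit{prf}}}$ |
| Unachievable guarantee | $2^{o(\mathit{pol})}$ | $2^{o(\sqrt{\mathit{prf}})}$ |

*Table 1: Polynomial-time guarantees on binary tasks, for each fixed $0<\varepsilon<1$. The negative entries use Assumption 1. The positive entries for safe policies are known.*

### Policy Enumeration

We include the simple argument behind the guarantee of Ehlers (2011).

**Theorem 1.** *In a binary task, a safe policy of size at most $\ell$ can be found in time $2^\ell n^{O(1)}$ if one exists. Hence, for each $c>1$, a safe policy of size at most $\max(\mathit{pol},c^{\mathit{pol}})$ can be found in polynomial time if $s_I$ is safe.*

*Proof.* For each string of $\ell$ bits, search breadth-first from $s_I$ and let the $i$-th bit select the action of the $i$-th state discovered. Abort on a fail state or on discovering more than $\ell$ states. This tries every policy of size at most $\ell$.

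For the second claim, try $\ell=1,\dots,\lfloor\log_c n\rfloor$ in turn. If all attempts fail then $n<c^{\mathit{pol}}$, so any safe policy suffices, and Prop-$\mathcal U$ provides one. ∎

### Fragment Propagation

For unsafety proofs we can do better. We propagate unsafety backwards like Prop-$\mathcal U$, but take up to $L$ inference steps at once.

A **justification** of a non-fail state selects one outcome of each of its actions. We call the selected states its **premises**. Fail states have the empty justification. In a binary task, a state has at most four justifications, each with at most two premises.

A **fragment** rooted at $s$ is a set $C\ni s$ of at most $L$ states, each with a justification. We require that the premise relation on $C$ is acyclic and that all of $C$ is reachable from $s$ along premises. Premises outside $C$ are **open**.

**Algorithm 1: Propagate Fragments**

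```
P(s) ← undefined, for all states s
repeat n times
    for each state s and each fragment C rooted at s
        if P(u) is defined for all open premises u of C
            σ ← concatenation of these P(u)
            append the states of C to σ, premises first
            keep only the first occurrence of each state in σ
            cut σ off after s
            if P(s) is undefined or longer than σ then P(s) ← σ
return P(s_I)
```

**Theorem 2.** *On a binary task where $s_I$ is unsafe, Algorithm 1 runs in time $25^Ln^{O(1)}$ and returns an unsafety proof of length at most $\min\big(n,(L+1)^{\lceil \mathit{prf}/L\rceil}\big)$. If $\mathit{prf}\le L$, it returns a shortest proof.*

*Proof.* A breadth-first traversal of a fragment meets at most $2L+1$ states. Each is open or has one of at most four justifications. So there are at most $5^{2L+1}$ fragments per root, which gives the runtime. Each stored sequence lists distinct states after their premises, so it is an unsafety proof of length at most $n$.

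Fix a shortest proof $u_1,\dots,u_{\mathit{prf}}$, and justify each entry by earlier ones. Build a fragment rooted at $u_i$ as follows. Start with only $u_i$ open, and repeatedly move the open state of largest index into $C$, opening its premises. Stop after $L$ steps or when nothing is open. Each step increases the number of open states by at most one, and the indices moved into $C$ strictly decrease. So at most $L+1$ states remain open, and each has index at most $i-L$.

By induction, after $j$ iterations of the outer loop, each $u_i$ with $i\le jL$ has a stored proof of length at most $a_j$, where $a_0=0$ and $a_j=L+(L+1)a_{j-1}$. This solves to $a_j=(L+1)^j-1$. If $\mathit{prf}\le L$, the fragment for $s_I$ has no open premises and at most $\mathit{prf}$ states. ∎

**Corollary 1.** *On binary tasks where $s_I$ is unsafe, one can find in polynomial time:*

1. *an unsafety proof of length at most $2^{2\sqrt{\mathit{prf}\log \mathit{prf}}}$;*
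2. *for fixed $c,\varepsilon>0$ and large $n$, one of length at most $n^\varepsilon$ whenever $\mathit{prf}\le c\log^2n/\log\log n$.*

*Proof.* For (1), take $L=\max(1,\lceil\log n\rceil)$. If $\mathit{prf}\le L$, the result is optimal. If $L\le\sqrt{\mathit{prf}\log\mathit{prf}}$, the bound $n\le 2^L$ suffices. Otherwise the length is at most $\mathit{prf}^{\,2\mathit{prf}/L}\le2^{2\sqrt{\mathit{prf}\log\mathit{prf}}}$. For (2), take $L=\lceil(2c/\varepsilon)\log n\rceil$, which gives length at most $n^{\varepsilon/2+o(1)}$. ∎

## Lower Bounds

We now state our main result.

**Theorem 3.** *Let $0<\varepsilon<1$ and let $g$ be a growth function. Under Assumption 1, no bounded-error randomised polynomial-time algorithm distinguishes binary tasks with*

1. *$\mathit{pol}\le g(n)\log n$ from those with $n^{1-\varepsilon}\le\mathit{pol}<\infty$, even if no fail state is reachable;*
2. *$\mathit{prf}\le g(n)\log^2n$ from those with $n^{1-\varepsilon}\le\mathit{prf}<\infty$.*

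We first introduce the hash functions we need. Then we construct a task whose smallest safe policy has a size independent of the graph if a $k$-clique exists, and polynomial size otherwise. Finally, we raise the exponent to $1-\varepsilon$ and make the task binary.

### Lossless Hashing

Consider functions $f_y:U\to W$ indexed by $D$ **seeds** $y$. The family is **$(K,\eta)$-lossless** if
$$\frac1D\sum_y|f_y(P)|\ \ge\ (1-\eta)|P|\qquad\text{for all }P\subseteq U\text{ with }|P|\le K.$$
These are the well-known lossless expanders (see, e.g., Guruswami, Umans, and Vadhan 2009), and the next two lemmas use standard arguments. The important point is that $D$ can be independent of $K$.

**Lemma 1.** *Let $t\ge2$, $0<\eta<1$, $D\ge6t/\eta$, $M\ge2^{2t/\eta}$, and $|U|\le M^2$. Then $D$ independent random functions $U\to[M]$ are $(M^{1-1/t},\eta)$-lossless with probability at least $1-1/(M-1)$.*

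*Proof.* Fix $P$ of size $s\le M^{1-1/t}$, and reveal its $Ds$ hash values one at a time. Whatever has been revealed, the next value repeats an earlier value of the same seed with probability at most $s/M\le M^{-1/t}$. The set $P$ violates the condition only if there are more than $\eta Ds$ repeats. This has probability at most
$$2^{Ds}M^{-\eta Ds/t}\le M^{-\eta Ds/(2t)}\le M^{-3s}.$$
There are at most $M^{2s}$ sets of size $s$, and $\sum_{s\ge1}M^{-s}=1/(M-1)$. ∎

Our proofs follow many executions of a policy in parallel. We call them **tokens**. The next lemma says that we can avoid all hash collisions by marking a few tokens, even when many tokens carry the same value.

**Lemma 2.** *Let $(f_y)$ be $(K,\eta)$-lossless. Let $Q$ be a set of at most $K$ tokens, where token $\tau$ carries a value $p(\tau)\in U$. For each seed $y$ we can mark a set of tokens so that*

- *unmarked tokens with $f_y(p(\tau))=f_y(p(\tau'))$ have $p(\tau)=p(\tau')$, and*
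- *on average over $y$, at most $\eta|Q|$ tokens are marked.*

*Proof.* Let the weight of $u\in U$ be the number of tokens that carry it. In each preimage $f_y^{-1}(z)$, keep one element of largest weight, and mark the tokens that carry the others. This gives the first property.

Let $P_\theta$ be the set of elements of weight at least $\theta$. The number of unmarked tokens is $\sum_{\theta\ge1}|f_y(P_\theta)|$. Since $|P_\theta|\le K$, its average over $y$ is at least $(1-\eta)\sum_{\theta\ge1}|P_\theta|=(1-\eta)|Q|$. ∎

### The Recital Task

Let $G$ be a loop-free graph with vertex set $V$, and let $k\ge2$. Set
$$t=\lceil7/\varepsilon\rceil,\qquad\eta=\frac1{2k^3},\qquad D=12tk^3.$$
Let $M\ge\max(|V|,2^{4tk^3})$ be a power of two, and let $K=M^{1-1/t}$. Draw random functions $f_y:[M]\times V\to[M]$ for $y\in[D]$. By Lemma 1, they are $(K,\eta)$-lossless with probability above $0.99$.

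We hash words over $V$ by chaining, as in the Merkle–Damgård construction, with a separate seed per letter. For $c\in[D]^j$ and $x\in V^j$, define $H_c(x)=1$ if $j=0$, and otherwise
$$H_c(x)=f_{c_j}\big(H_{c_1\dots c_{j-1}}(x_1\dots x_{j-1}),\,x_j\big).$$

The task proceeds in rounds. A round starts at a **checkpoint** $\langle c,z\rangle$, with $c\in[D]^k$ and $z\in[M]$. Non-determinism selects a pair of positions. The policy must then recite a word of $k$ vertices that has adjacent vertices at these positions and hashes to $z$ under $c$. Meanwhile, the word is hashed under new seeds to form the next checkpoint. *Each new seed is selected only after the corresponding vertex.*

Formally, the **recital task** has the following states and transitions.

- The initial state has one action for each $z\in[M]$, leading to $\langle(1,\dots,1),z\rangle$.
- There is one fail state, with a self-loop.
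- A checkpoint $\langle c,z\rangle$ has one action. It has an outcome $\langle c,z,e,(),1,1,\bot\rangle$ for each pair $e=(i,i')$ with $1\le i<i'\le k$.
- For $j\in[k]$, a **step-$j$ state** is a tuple $\langle c,z,e,c',u,u',v\rangle$. Here $c'\in[D]^{j-1}$ lists the new seeds, $u,u'\in[M]$ are the running hashes under the old and new seeds, and $v\in V\cup\{\bot\}$ is a stored vertex.

The actions of a step-$j$ state with $e=(i,i')$ are the vertices $x\in V$. Let $\hat u=f_{c_j}(u,x)$. Let $\hat v=x$ if $j=i$, and $\hat v=v$ otherwise. Action $x$ leads to the fail state if $j=i'$ and $x$ is not adjacent to $v$, or if $j=k$ and $\hat u\ne z$. Otherwise it has one outcome for each $y\in[D]$, namely
$$\langle c,z,e,c'y,\hat u,f_y(u',x),\hat v\rangle\ \text{ if }j<k,\qquad\qquad\langle c'y,f_y(u',x)\rangle\ \text{ if }j=k.$$

We also need an **unrolled** version. There, checkpoints and step states additionally store the number of completed rounds. Once this counter reaches $2\log M$, the checkpoint's action leads to a non-fail state *stop* with a self-loop. Apart from its two self-loops, the unrolled task is acyclic. In both versions we call $\langle c,z\rangle$, without the counter, the checkpoint's **label**.

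If a clique exists, repeating it keeps the envelope small.

**Lemma 3.** *If $G$ has a $k$-clique, then both versions have a safe policy that reaches at most $D^k$ labels. Its size is at most $k^2D^{2k}$ in the recital task, and at most $(2\log M+2)\,k^2D^{2k}$ in the unrolled task.*

*Proof.* Let $x_1,\dots,x_k$ be a clique. Choose $z=H_{(1,\dots,1)}(x)$ initially, and choose $x_j$ in every step-$j$ state. By induction, all checks succeed and every label reached has the form $\langle c,H_c(x)\rangle$. Every step state reached is determined by $c$, $e$, $c'$, and the counter if there is one. Without the counter, this gives at most $1+D^k+D^k\binom k2D^k\le k^2D^{2k}$ states. The unrolled task has $2\log M+1$ counter values and the state *stop*. ∎

If no clique exists, the envelope grows in every round.

**Lemma 4.** *Suppose $G$ has no $k$-clique and $(f_y)$ is $(K,\eta)$-lossless. Then, in both versions, every safe policy reaches more than $K/k^2$ labels.*

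*Proof.* Let $\pi$ be safe. Suppose it reaches checkpoints $\langle c,z\rangle$ for a fixed $c$ and all $z$ in a set $Z$ of size $\rho$, where $1\le\rho\le K/k^2$. In the unrolled task, suppose also that they share a counter value below $2\log M$. We claim that one round later, $\pi$ reaches at least $3\rho/2$ checkpoints with a common seed vector $c'$.

Create a token $(z,e)$ for each $z\in Z$ and each pair $e$. There are at most $\rho k^2/2\le K$ tokens. Token $(z,e)$ starts at $\langle c,z\rangle$, takes outcome $e$, and then follows $\pi$. All tokens receive the same seeds $c'_1,\dots,c'_k$, which we now choose in order.

Once $c'_1,\dots,c'_{j-1}$ are fixed, each token is in a known step-$j$ state. Its running hash $u'$ and the vertex $x$ that $\pi$ selects there are therefore fixed too. Apply Lemma 2 to all tokens, with the values $(u',x)$. Choose as $c'_j$ a seed that marks at most an $\eta$ fraction of the tokens. Over all $k$ steps, at most $k\eta\cdot\rho k^2/2=\rho/4$ tokens are ever marked. Call the other tokens *clean*.

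If two clean tokens have the same new hash after step $j$, then they had the same new hash before step $j$ and recited the same $j$-th vertex. By backward induction on $j$, *clean tokens that recite different words end at different checkpoints*.

It remains to count the words. Since $\pi$ is safe, the word $x$ of token $(z,e)$ satisfies $H_c(x)=z$ and has adjacent vertices at the positions $e$. This has two consequences.

- Tokens with different $z$ recite different words.
- For a fixed $z$, the tokens $(z,e)$ recite at least two different words. A single common word would have adjacent vertices at all pairs of positions, so it would be a $k$-clique.

At least $3\rho/4$ values $z$ have only clean tokens. So the clean tokens recite at least $3\rho/2$ different words, which proves the claim.

Now start with $\rho=1$ at the first checkpoint, and apply the claim for as long as $\rho\le K/k^2$. It cannot apply $2\log M$ times, because $(3/2)^{2\log M}>M$ and only $M$ labels share a seed vector. So at some point $\rho>K/k^2$. ∎

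### Stacking and Binary Tasks

The recital task has about $M^4$ states, while Lemma 4 forces only about $M$. To remove this loss we run $t$ copies in sequence, keeping only a label from each earlier copy.

The **stacked task** has one copy of the recital task, or of the unrolled task, for every sequence $\sigma$ of fewer than $t$ labels. It starts in the copy of the empty sequence. If $|\sigma|<t-1$, then in copy $\sigma$ the action of each checkpoint gets one more outcome: the initial state of the copy indexed by $\sigma$ followed by that checkpoint's label. All copies share the fail state and *stop*. Stacking creates no new cycles, since $\sigma$ only grows.

To make a task binary we use two kinds of states. A **choice state** has at most two actions, each with one outcome. A **chance state** has one action with at most two outcomes.

**Lemma 5.** *Consider a stacked task with $N$ states and parameters $d,b,\mathit{pol}$. In polynomial time, it can be transformed into a task with at most $2dbN$ states, all of them choice or chance states, whose smallest safe policy has size between $\mathit{pol}$ and $(1+\log d+b)\,\mathit{pol}$. The unrolled version stays acyclic apart from its two self-loops.*

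*Proof.* Leave the fail state and *stop* unchanged. Make every other state $s$ the root of a balanced binary tree with one leaf per action $a\in A(s)$. The inner nodes are choice states. There are at most $d$ of them, and at most $1+\log d$ on each branch.

The leaf of $a$ is the first of a chain of $|\mathcal T(s,a)|$ chance states. The $i$-th of these leads to the $i$-th outcome of $a$ and to the next state of the chain, if there is one.

A policy for the new task selects one leaf per tree. So it corresponds to a policy for the old task that reaches the same old states, and conversely. Each old state reached accounts for between $1$ and $1+\log d+b$ states of the new envelope. ∎

Finally, we turn safe policies into unsafety proofs. The **dual** of the binary unrolled task has the same states and successors. It exchanges choice states with chance states, and its only fail state is *stop*.

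**Lemma 6.** *The value $\mathit{prf}$ of the dual equals the value $\mathit{pol}$ of the binary unrolled task.*

*Proof.* The envelope of a safe policy contains a successor of each of its choice states and all successors of each of its chance states. Listed in reverse topological order, it is an unsafety proof for $s_I$ in the dual.

Conversely, take the set of states in an unsafety proof of the dual. It has the same two closure properties with respect to the original task. It does not contain the original fail state, whose only successor is itself. So some safe policy stays within this set. ∎

*Proof of Theorem 3.* We write $O_k(\cdot)$ to hide computable functions of $k$; recall that $t$ is a constant. Construct both stacked tasks and apply Lemma 5.

*Size.* There are $O_k(M^{t-1})$ copies with $O_k(M^4\log M)$ states each. Also $d\le M$ and $b\le D$. So the binary tasks have $O_k(M^{t+4}\log M)$ states. If $M$ exceeds a suitable computable function of $k$, this is at most $M^{t+5}$, and $M\ge k^{2t}$. Add isolated self-looping states until $n=M^{t+5}$.

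*If $G$ has a $k$-clique,* use the policy of Lemma 3 in every copy. It enters at most $tD^{k(t-1)}=O_k(1)$ copies. Hence, for a computable $F$, the binary cyclic task has $\mathit{pol}\le F(k)\log n$, and the binary unrolled task has $\mathit{pol}\le F(k)\log^2n$.

*If $G$ has no $k$-clique,* suppose that the hash family is lossless. A safe policy restricts to a safe policy in each copy it enters. By Lemma 4, it reaches more than $K/k^2$ labels in that copy. Each of these leads to a different new copy, unless $|\sigma|=t-1$. So in both versions
$$\mathit{pol}\ \ge\ (K/k^2)^t\ =\ M^{t-1}/k^{2t}\ \ge\ M^{t-2}\ \ge\ n^{1-\varepsilon}.$$

*Meeting the promises.* For part 1, run Prop-$\mathcal U$ on the binary cyclic task. If $s_I$ is unsafe, answer that $G$ has no $k$-clique. Otherwise, delete from all safe states the actions that have an unsafe outcome. This preserves the envelopes of safe policies and makes the fail state unreachable. For part 2, take the dual and use Lemma 6. If $s_I$ is safe in the dual, again answer that there is no $k$-clique.

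*Deciding $k$-Clique.* Compute an integer $M_k$ that meets the lower bounds on $M$ in terms of $k$ and satisfies $g(M_k)\ge F(k)$. Let $M$ be the least power of two that is at least $\max(|V|,M_k)$. Then $F(k)\le g(n)$. So a distinguishing algorithm for either part decides $k$-Clique with bounded error. After computing $M_k$, this takes time $(|V|+M_k)^{O(t)}$, contradicting Assumption 1. ∎

### Consequences

We first express Theorem 3 in terms of the optimum alone. This shows that Theorem 1 is optimal, and that Corollary 1(1) is optimal up to a factor $O(\sqrt{\log\mathit{prf}})$ in the exponent.

**Corollary 2.** *Under Assumption 1, no polynomial-time algorithm finds a safe policy of size $2^{o(\mathit{pol})}$ in every binary task where $s_I$ is safe. Likewise, none finds an unsafety proof of length $2^{o(\sqrt{\mathit{prf}})}$ in every binary task where $s_I$ is unsafe.*

*Proof.* Use the reduction above with $\varepsilon=1/2$. If a clique exists, then $\mathit{pol}$, respectively $\sqrt{\mathit{prf}}$, is $O_k(\log n)$. So the output has size below $\sqrt n$ once $M$ exceeds a computable function of $k$. If no clique exists, then with probability above $0.99$ every valid output has size at least $\sqrt n$. The output size therefore decides $k$-Clique. ∎

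We now return to SJ's best case.

**Corollary 3.** *Let $0<\varepsilon<1$ and let $g$ be a growth function. Fix any deterministic polynomial-time procedure that computes an action order from an explicit task. Under Assumption 1, there are infinitely many binary tasks on which iPI visits at most $g(n)\log n$ states with the best order, but at least $n^{1-\varepsilon}$ states with the computed order.*

*Proof.* If no fail state is reachable, iPI makes one pass and takes the first action in each state. It visits exactly the envelope of this first-choice policy, which is safe. The best order therefore visits $\mathit{pol}$ states. Suppose there were only finitely many tasks as claimed. Then, apart from these, comparing the computed order's envelope size with $n^{1-\varepsilon}$ would solve the problem of Theorem 3(1). ∎

This covers any deterministic heuristic or learning procedure whose total runtime, including training, is polynomial in the size of the state space.

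Assumption 1 is not the only source of exponential gaps. Let $\mathrm{SUBEXP}$ be the class of problems solvable in deterministic time $2^{O(N^\gamma)}$ for every $\gamma>0$, where $N$ is the input length. We prove the following in the appendix.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a $\delta>0$ such that no deterministic polynomial-time algorithm finds a safe policy of size $O(2^{\mathit{pol}^{\delta}})$ in every binary task where $s_I$ is safe.*

## Conclusion

Forward algorithms for state safety are useful because a small policy can settle a question about a large state space. We showed that the existence of such a policy is not enough to find one. On explicit binary tasks, and under Assumption 1, enumeration handles size $O(\log n)$, and just beyond that size no polynomial-time method guarantees fewer than $n^{1-\varepsilon}$ states. For unsafety proofs, fragment propagation moves the threshold to about $\log^2n$.

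These are worst-case results about producing certificates; safety itself remains decidable in linear time. They indicate that an explanation of the fast runtimes observed by SJ must use structure of the benchmarks beyond the size of $\pi_{\text{min-safe}}$. We leave open whether the $\log\log n$ gap for unsafety proofs can be closed, and whether the reduction of Theorem 3 can be made deterministic.

## Appendix: Can We Do Without Assumption 1?

In the recital task, the small policy is exponential in the number of letters, since each letter has its own seed. To prove Theorem 4, we arrange a satisfying assignment as an array and use one seed per axis. Claims about the array are merged one axis at a time, following the sum-check protocol for tensor codes (Lund et al. 1992; Meir 2013).

We need linear hash functions. Let $q=2^a$, and let $E$ be an irreducible polynomial of degree $w$ over $\mathbb F_q$. For $y\in\mathbb F_q$ and a polynomial $p$ over $\mathbb F_q$ of degree below $w$, define
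$$h_y(p)=\big((p^{2^i}\bmod E)(y)\big)_{0\le i<\mu}.$$
Guruswami, Umans, and Vadhan (2009, Theorem 3.3 with $h=2$) prove that
$$\sum_y|h_y(P)|\ge\big(q-(w-1)\mu\big)|P|\qquad\text{whenever }|P|\le2^\mu.$$
Squaring is additive in characteristic 2, so $h_y$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2010). Restricting to coefficients in $\mathbb F_2$ gives a $(2^\mu,w\mu/q)$-lossless family of linear maps $h_y:\mathbb F_2^w\to\mathbb F_2^\lambda$, where $\lambda=\mu a$.

*Proof of Theorem 4.* Fix an integer $r\ge2$. Let $\varphi$ be a 3-CNF with $\nu$ variables and no repeated clauses, where $\nu$ is large in terms of $r$. Add unused variables so that $\nu=\mu^{r^2}$ for an integer $\mu$; this at most doubles $\nu$. Add the clause $x\vee\neg x$ for each variable $x$. Set $w=\mu^r$, and let $q$ be the least power of two with $q\ge\nu^3$. Then $\nu=w^r$ and $\lambda\le w$.

*Claims.* View an assignment as an $r$-dimensional $w\times\dots\times w$ array $X$ over $\mathbb F_2$. A **claim** consists of linear maps $B_1,\dots,B_r$ with domain $\mathbb F_2^w$, and an array $Z$. It asserts that applying each $B_j$ to all lines of $X$ along axis $j$ produces $Z$. Linear maps on different axes commute, so the order does not matter.

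A checkpoint $\langle c,Z\rangle$, with $c\in\mathbb F_q^r$, is the claim with $B_j=h_{c_j}$. A literal is a claim in which each $B_j$ selects one coordinate and $Z$ is a single bit.

*The task.* In the initial state, the policy chooses any checkpoint with $c=(0,\dots,0)$. At a checkpoint, non-determinism selects a clause, and the policy chooses one of its literals. The resulting state forgets the clause and holds two claims: the checkpoint $(B,Z)$ and the literal $(B',Z')$. Then the following happens for $j=1,\dots,r$.

1. The policy chooses arrays $W,W'$. They have the shapes of $Z,Z'$, except that axis $j$ has length $w$. The action leads to the fail state unless applying $B_j$ and $B'_j$ along axis $j$ turns them into $Z$ and $Z'$, respectively.
2. Otherwise the action has one outcome for each $y\in\mathbb F_q$. In it, $B_j$ and $B'_j$ are replaced by $h_y$. The arrays $Z,Z'$ are replaced by the results of applying $h_y$ along axis $j$ to $W,W'$.

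After step $r$, both claims use the same seed vector $c'$. The outcome of that step is the checkpoint $\langle c',Z\rangle$ if $Z=Z'$, and the fail state otherwise.

Each array has at most $w\lambda^{r-1}\le w^2a^r=O(\nu^{3/r})$ entries. So the task can be constructed in time $2^{O(\nu^{3/r})}$, including an exhaustive search for $E$. We make it binary with the construction of Lemma 5.

*If $\varphi$ is satisfiable,* fix a satisfying $X$. Always choose claims that are true of $X$. In step $j$, obtain $W$ and $W'$ from $X$ by applying the respective maps on all axes other than $j$. This policy is safe. Each state it reaches is determined by at most $2r$ seeds and a variable, or by $r$ seeds and at most one clause. This gives $O(\nu^{6r+1})$ states. Making the task binary costs a factor $O(\nu^3)$, so $\mathit{pol}\le\nu^{9r}$.

*If $\varphi$ is unsatisfiable,* let $\pi$ be a safe policy. Choose $c$ to maximise the number $\rho\ge1$ of checkpoints $\langle c,Z\rangle$ that $\pi$ reaches. Suppose that $2\rho\le2^\mu$.

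At each of these checkpoints, consider the literals that $\pi$ chooses over all clauses. They mention every variable, because of the added clauses. They also contain a complementary pair, since otherwise they would satisfy $\varphi$. So there is a variable $x$ such that both of its literals are chosen at $\rho/\nu$ or more of the checkpoints. Place a token on each reached state that consists of one of the $\rho$ checkpoints and a literal of $x$. There are between $\rho+\rho/\nu$ and $2\rho$ tokens. They have the same maps $B,B'$ and pairwise different pairs $(Z,Z')$.

We choose common seeds in order, as in Lemma 4. At step $j$, the earlier seeds determine each token's pair $(W,W')$. This pair has at most $2\lambda^{r-1}$ lines along axis $j$. Apply Lemma 2 separately to each line position. By averaging, some seed marks in total at most
$$2\lambda^{r-1}\cdot\frac{w\mu}{q}\cdot2\rho\ \le\ \frac{4\mu\rho}{\nu^2}$$
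tokens. Since $4r\mu<\nu$, fewer than $\rho/\nu$ tokens are marked over all $r$ steps. So more than $\rho$ tokens are never marked.

If two such tokens have the same $(Z,Z')$ after step $j$, then they agree on every line of $(W,W')$. They therefore had the same $(Z,Z')$ before step $j$. As they start with different pairs, they end with different pairs. Since $\pi$ is safe, they end with $Z=Z'$, and so at different checkpoints with a common seed vector. This contradicts the maximality of $\rho$. Hence $\mathit{pol}>2^{\mu-1}$.

*Deciding satisfiability.* Suppose that an algorithm as in the theorem exists for every $\delta>0$, and take $\delta=1/(18r^3)$. If $s_I$ is unsafe, then $\varphi$ is unsatisfiable. Otherwise, run the algorithm. Its output has size $O(2^{\sqrt\mu})$ if $\varphi$ is satisfiable, and more than $2^{\mu-1}$ if it is not. This decides 3-SAT in time $2^{O(\nu^{3/r})}$. Since $r$ was arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎
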